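# The Cost of the Horizon in Probabilistic Goal Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

In a probabilistic goal Markov decision process (MDP), the controller maximizes the probability that the reward collected in $T$ stages reaches a target. Xu and Mannor proved this problem NP-hard and solved it by adding the accumulated reward to the state. With $m$ transitions per stage and integer rewards of magnitude at most $K$, their method takes $O(mKT^2)$ arithmetic operations. We show that, under the Strong Exponential Time Hypothesis, this is optimal up to subpolynomial factors for computing the optimal probability within $(KT)^{-3}$. The bound holds for stationary MDPs, and for every polynomial growth rate of $m$ and $K$ in $T$.

We then construct one fixed MDP, with rewards in $\{-1,0,1\}$, for which the exact threshold problem is EXPTIME-complete when the only input is $T$ in binary. Unconditionally, no multitape Turing machine solves it in time $O(T^{1-\epsilon})$. For policies that see only the stage and the state, a second fixed MDP makes the problem NEXPTIME-complete. For these policies and time-dependent transitions, the Exponential Time Hypothesis excludes time $2^{o(T/\log T)}$, even with boundedly many states and actions.

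## 1 Introduction

A decision maker who faces a deadline or a budget often cares more about meeting it than about average performance. The *probabilistic goal* criterion of [Xu and Mannor, 2011] models this: given a target $V$, maximize $Pr(X_\pi\ge V)$, where $X_\pi$ is the total reward of a policy $\pi$ in a finite-horizon MDP. That paper proves NP-hardness for six sets of policies. For the four sets whose policies may use the accumulated reward, it also gives a pseudo-polynomial algorithm.

The algorithm is quadratic in the horizon, whereas backward induction for the expected reward is linear. We ask whether the second factor of $T$ is necessary, whether a long horizon becomes easy once the MDP is fixed, and whether the two remaining policy sets, the Markovian ones, admit a pseudo-polynomial algorithm.

Later work strengthened the hardness result. With costs in binary, the problem is PSPACE-hard, and it is EXPTIME-complete if the goal may be a Boolean combination of inequalities [Haase and Kiefer, 2015]. Discounted and multi-constraint versions are studied in [Brázdil *et al.*, 2013; Randour *et al.*, 2017]. Markovian policies are known to make mean-variance optimization strongly NP-hard [Mannor and Tsitsiklis, 2011], and [Mundhenk *et al.*, 2000] gives related results under partial observation. Conditional lower bounds on exponents are known for Subset Sum [Abboud *et al.*, 2019] and for qualitative MDP objectives [Chatterjee *et al.*, 2016]. These results do not determine the dependence of the probabilistic goal problem on the horizon.

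Two papers are particularly close to our results on fixed MDPs. [Balaji *et al.*, 2019] shows that optimizing the expected reward is EXPTIME-complete when the horizon is written in binary. There the MDP is part of the input and encodes the computation. [Gottesman and Irani, 2013] gives a fixed tiling problem that is NEXPTIME-complete when the only input is the size of the grid. We take from it the idea of a size as the only input, and we use its theorem in Section 5.

Our contributions are as follows. To our knowledge, all four are new.

1. Under the Strong Exponential Time Hypothesis (SETH), time $O(T^{2-\epsilon})$ is impossible for time-dependent MDPs with 16 states, two actions and rewards in $\{0,1\}$, even if an error of $T^{-2}$ is allowed.
2. Under SETH, the whole product $mKT^2$ is necessary up to subpolynomial factors, even for stationary MDPs and error $(KT)^{-3}$. State augmentation attains this bound.
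3. For one fixed stationary MDP, the exact decision problem with $T$ as its only input is EXPTIME-complete. No multitape Turing machine solves it in time $O(T^{1-\epsilon})$.
4. For Markovian policies and another fixed MDP, that problem is NEXPTIME-complete. For time-dependent MDPs of bounded size, the Exponential Time Hypothesis (ETH) implies that enumerating the Markovian policies is optimal up to a logarithmic factor in the exponent.

One idea underlies all the constructions. Suppose that a traveler's decisions can save only the last minute of a trip. They then matter only when the traveler would otherwise be late by exactly one minute. An inequality goal can therefore test an equality, and an equality lets the accumulated reward serve as an address.

## 2 Setup

We use the model of [Xu and Mannor, 2011]. An MDP has

- a finite state set with an initial state, and a finite action set for each state;
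- rational transition probabilities $p_t(s'|s,a)$ for the stages $t=1,\dots,T$;
- rational reward probabilities $g_t(r|s,a)$, where the reward and the next state are independent given $(s,a)$.

Rewards are integers, and $K$ is their largest absolute value. We write $m$ for the largest number of quadruples $(s,a,r,s')$ that have positive probability in one stage. The MDP is *stationary* if $p_t$ and $g_t$ do not depend on $t$. A time-dependent MDP is given by listing its stages.

The deterministic policies that depend on the whole history form the set $\Pi^h$. Those that depend on the stage, the state and the accumulated reward form $\Pi^{t,s,x}$. Those that depend on the stage and the state form $\Pi^{t,s}$. An additional superscript $u$ allows randomization.

By Theorems 1 and 3 of [Xu and Mannor, 2011], the maximum of $Pr(X_\pi\ge V)$ is the same over $\Pi^h$, $\Pi^{h,u}$, $\Pi^{t,s,x}$ and $\Pi^{t,s,x,u}$. We denote it by $\mathrm{opt}$. The maximum is also the same over the two *Markovian* sets $\Pi^{t,s}$ and $\Pi^{t,s,u}$. It is therefore enough to treat $\Pi^h$ and $\Pi^{t,s}$.

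**Problem 1 (Decision problem $D(\Pi)$).** *Given an MDP, $T$, $V$ and $\alpha$, does some $\pi\in\Pi$ satisfy $Pr(X_\pi\ge V)\ge\alpha$?*

**Problem 2 (Horizon problem $H(\mathcal M,\Pi)$).** *The stationary MDP $\mathcal M$ is fixed. Given $T$ in binary, does some $\pi\in\Pi$ satisfy $Pr(X_\pi\ge 0)\ge 1/2$?*

State augmentation sets $F_{T+1}(s,x)=\mathbf 1_{x\ge V}$ and computes
$$F_t(s,x)=\max_a\sum_{r,s'}g_t(r|s,a)\,p_t(s'|s,a)\,F_{t+1}(s',x+r),\qquad |x|\le K(t-1).$$
This takes $O(mKT^2)$ arithmetic operations. The recursion is nonexpansive in the maximum norm, so numbers of $O(\log(mT/\delta))$ bits suffice to find $\mathrm{opt}$ within $\delta$. For inverse-polynomial $\delta$, the running time is thus $O(mKT^2)$ on a random access machine with logarithmic word size. Our conditional bounds refer to this machine.

SETH states that for every $\epsilon>0$ there is a $k$ such that $k$-SAT on $n$ variables cannot be solved in time $O(2^{(1-\epsilon)n})$ [Impagliazzo and Paturi, 2001]. ETH implies that 3-SAT with $c$ clauses cannot be solved in time $2^{o(c)}$ [Impagliazzo *et al.*, 2001]. Throughout, $0<\epsilon<1$.

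## 3 Pseudo-polynomial algorithms

In this section we prove that state augmentation has the best possible exponents under SETH. As in [Williams, 2005], we split the variables of a formula into groups. The accumulated reward holds an assignment to one group, and the time of a decision holds an assignment to another.

### 3.1 Bounded number of states

**Theorem 1.** *Assume SETH. No algorithm running in time $O(T^{2-\epsilon})$ decides $D(\Pi^h)$, or approximates $\mathrm{opt}$ within $T^{-2}$, on time-dependent MDPs with 16 states, two actions and rewards in $\{0,1\}$.*

*Proof.* A random amount $A\in\{0,\dots,\ell-1\}$ can be paid in $\ell$ stages using one bit of state. A stage pays 1 exactly when the bit is on. The bit starts off, and is switched on after the first stage with probability $Pr(A>0)$. After the $i$-th payment it stays on with probability $Pr(A>i\mid A\ge i)$. The stage at which the payment ends determines $A$. Hence that transition can also update other bits of the state as a function of $A$.

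Take a $k$-CNF formula with an even number $n$ of variables, and with clauses numbered $0,\dots,d-1$. Put $B=2^{n/2}$ and $N=dB$. Identify the assignments to each half of the variables with $\{0,\dots,B-1\}$. The state consists of the payment bit and three more bits, *committed*, *flag* and *locked*, all initially off. The process has four phases.

1. In $N$ stages it pays $dU$, where $U$ is a uniformly random assignment to the first half.
2. Blocks $v=0,\dots,B$ follow, each of $d$ stages. In the first stage of a block, a controller that has not yet committed may do so, and in block $B$ it must. Only the block of commitment pays anything. It pays a uniform $J\in\{0,\dots,d-1\}$. If $v<B$, the flag is raised exactly when $v$, as an assignment to the second half, makes no literal of clause $J$ true. If $v=B$, the flag is raised exactly when $J=0$, and is then locked.
3. In $N$ stages it pays a uniform $Y\in\{0,\dots,N-1\}$. Write $N-1-Y=du+j$ with $0\le j<d$. An unlocked flag is lowered if $u$, as an assignment to the first half, makes a literal of clause $j$ true.
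4. The last stage pays 1 if the flag is down, and 0 otherwise.

Thus $T=3N+d+1$. Set $V=N$.

Under every policy, $Z=(dU+J)+Y$ is a sum of two independent uniform variables on $\{0,\dots,N-1\}$. Therefore
$$Pr(X_\pi\ge N)=\frac{N+1}{2N}-Pr(Z=N-1\text{ and the flag ends up}).$$
Given $U$, $v$ and $J$, the event $Z=N-1$ has probability $1/N$, and it means that $(u,j)=(U,J)$. So the last term equals $\mathbb E(\nu)/(dN)$. Here $\nu$ is the number of clauses violated by $(U,v)$ if $v<B$, and $\nu=1$ if $v=B$.

The controller knows $U$. The least value of $\nu$ is 0 if $U$ extends to a satisfying assignment, and 1 otherwise. If $b$ values of $U$ extend, then
$$\mathrm{opt}=\frac{N+1}{2N}-\frac1{dN}+\frac b{N^2}.$$
Since $T>3N$, an algorithm of either kind decides whether $b>0$. It would solve $k$-SAT in time $2^{(1-\epsilon/2)n}\mathrm{poly}(n)$ for every $k$. □

### 3.2 Stationary MDPs

One might hope to exploit stationarity, or to trade one of $m$, $K$ and $T$ against another. The next reduction addresses both possibilities. It evaluates AND gates by chance and OR gates by choice, following [Papadimitriou and Tsitsiklis, 1987]. It reads counters through their residues, a device familiar from one-counter verification [Göller and Lohrey, 2013].

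**Theorem 2.** *Let $C$ be a circuit of depth $h$, with $2^{o(n)}$ binary AND and OR gates, on the literals of $n$ variables. Let $n=2n_1+n_2+n_3$ with nonnegative integers $n_i$. In time $2^{n_3+o(n)}$ one can construct a stationary MDP, a horizon, a target and a rational $\alpha$, with*
$$T=2^{n_1+o(n)},\qquad K=2^{n_2},\qquad m=2^{n_3+o(n)},$$
*such that $\mathrm{opt}\ge\alpha$ if $C$ is satisfiable, and $\mathrm{opt}\le\alpha-2^{-h}(KT)^{-2}$ otherwise.*

*Proof.* We may assume that $n$ is large. Pad $C$ so that every path from the output to a literal has length $h$. Split the variables into groups $u$, $v$ and $w$, of sizes $n_1+n_2$, $n_1$ and $n_3$.

**Encoding.** Let a prime $p\in(n,n^2]$ carry up to $\lfloor\log_2p\rfloor$ variables. An integer $y$ assigns to them the low-order bits of $y\bmod p$. Distribute the variables of $u$ over distinct primes, filling each prime before using the next. This uses $O(n/\log n)$ primes, whose product $P_u$ is at most $2^{n_1+n_2+o(n)}$. Write $u(y)$ for the resulting assignment. By the Chinese remainder theorem, any $P_u$ consecutive integers produce all assignments.

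Define $v(\tau)$ and $P_v=2^{n_1+o(n)}$ in the same way. Put
$$L=\max\{P_v,\lceil P_u/K\rceil,2n_2+h+2\},\qquad \lambda=1-1/L,\qquad V=KL.$$

**The lottery.** Our basic component first pays $0$ or $2^i$ by a fair coin, for each $i=0,\dots,n_2-1$. In every later stage it either pays $K$ and continues, with probability $\lambda$, or pays 0 and stops. Its total $Y$ satisfies
$$Pr(Y=y)=\lambda^{\lfloor y/K\rfloor}/V,\qquad y\ge0.$$
Within $n_2+L$ stages it has either stopped or paid at least $V$. For independent copies $Y_1,Y_2$ and every $0\le y<V$,
$$Pr(Y_1=V-1-y,\ Y_2=y)=\theta,\qquad\text{where }\theta=\lambda^{L-1}/V^2. \tag{1}$$

**The MDP.** For the moment, allow the reward and the next state to be drawn jointly, and use the horizon $4L$.

The process runs the lottery and then enters a waiting state. There the controller can wait, give up, or choose an assignment $w$. Giving up leads to a leaf labeled *true* with probability $1-2^{-h}$, and otherwise to a leaf labeled *false*. Choosing $w$ leads to the output gate of a copy of $C$ in which $w$ has been substituted. The process then descends one level per stage. The controller chooses the child at an OR gate, and a fair coin chooses it at an AND gate. Waiting, giving up and descending pay nothing.

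Each leaf is a constant or a literal of $u$ or $v$. From the leaf the process runs the lottery again, and then idles forever. It remembers the leaf. For a literal carried by the prime $p$, it also keeps a counter modulo $p$:

- for a literal of $u$, the counter adds up the payments of the second lottery;
- for a literal of $v$, it counts the stages since the leaf was reached.

Let $\beta=1$ if the second lottery has stopped and the leaf is true for the current counter value. Let $\beta=0$ otherwise. This bit is a function of the state. Every stage pays the change in $\beta$, in addition to any lottery payment. The lottery pays 0 from the stage at which it stops, so all rewards lie in $\{-1,0,1,2,4,\dots,K\}$.

**Unsatisfiable circuits.** Sample the complete totals $Y_1,Y_2$ of the two lotteries in advance. Let $E$ be the event that a leaf is reached, with $\tau\ge0$ stages remaining, and is true under $(u(Y_2),v(\tau))$. Under every policy,
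$$X_\pi\le Y_1+Y_2+\mathbf 1_E,$$
with equality if the second lottery stops within the horizon. By (1),
$$Pr(X_\pi\ge V)\le Pr(Y_1+Y_2\ge V)+\theta\sum_{y=0}^{V-1}Pr(E\mid Y_1=V-1-y,\ Y_2=y). \tag{2}$$

Condition further on the stage and the action with which the controller leaves the waiting state. If it chooses $w$, this fixes $\tau$, and hence the whole assignment. A false OR gate has only false children, and a false AND gate has at least one. So if $C$ is unsatisfiable, $E$ fails with probability at least $2^{-h}$. The same holds if the controller gives up or waits too long. Hence
$$\mathrm{opt}\le\alpha_0:=Pr(Y_1+Y_2\ge V)+V\theta(1-2^{-h}).$$

**Satisfiable circuits.** Let $(u^*,v^*,w^*)$ satisfy $C$, and choose $0\le y^*<V$ with $u(y^*)=u^*$. If $Y_1\ne V-1-y^*$, the controller gives up at once. Otherwise it waits fewer than $L$ stages, so that $v(\tau)=v^*$. It then chooses $w^*$ and picks true children at the OR gates.

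For this policy (2) is an equality. Indeed,
$$2(n_2+L)+L+h+1\le4L,$$
so within the horizon either both lotteries stop or one of them pays at least $V$. In the latter case the target is met, because $\beta\ge0$. The term of the sum for $y^*$ equals 1, and every other term equals $1-2^{-h}$. Hence $\mathrm{opt}\ge\alpha_0+2^{-h}\theta$.

**Parameters.** To return to the model of Section 2, store each reward in the next state and pay it one stage later. This gives $T=4L+1$, leaves $\mathrm{opt}$ unchanged, and multiplies the number of transitions by $O(n)$. The stated bounds on $T$ and $m$ follow.

Put $\delta=2^{-h}(KT)^{-2}$. Since $\lambda^{L-1}\ge1/e$, we have $2^{-h}\theta>5\delta$. Any $\alpha\in[\alpha_0+\delta,\alpha_0+5\delta]$ therefore works. Finally, separating the geometric and uniform parts of the lotteries gives
$$Pr(Y_1+Y_2\ge V)=2\lambda^L+\lambda^{L-1}\frac{K-1}{2KL}.$$
So such an $\alpha$ can be computed in time polynomial in $n+h$, by repeated squaring with rounding. □

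**Corollary 1.** *Assume SETH, and fix rationals $\kappa,\mu\ge0$. No algorithm running in time $O((mKT^2)^{1-\epsilon})$ decides $D(\Pi^h)$, or approximates $\mathrm{opt}$ within $(KT)^{-3}$, even on stationary MDPs with $K=T^{\kappa+o(1)}$ and $m=T^{\mu+o(1)}$.*

*Proof.* Apply Theorem 2 to a $k$-CNF formula, with
$$n_1=\lfloor n/(2+\kappa+\mu)\rfloor,\qquad n_2=\lfloor\kappa n_1\rfloor,\qquad n_3=n-2n_1-n_2.$$
Then $mKT^2=2^{n+o(n)}$. Since $h=O(\log n)$, the gap exceeds $2(KT)^{-3}$ for large $n$. The algorithm would solve $k$-SAT in time $2^{n_3+o(n)}+2^{(1-\epsilon)n+o(n)}$. The saving in the exponent does not depend on $k$, which contradicts SETH. □

The case $\kappa=\mu=0$ excludes time $T^{2-\epsilon}\mathrm{poly}(m,K)$. Theorem 2 also gives evidence that does not depend on SETH. If $\mathrm{opt}$ could be found within $2^{-b}$ in time $(mKT^2)^{1-\epsilon}\mathrm{poly}(b)$, then satisfiability of arbitrary circuits of size $2^{o(n)}$ could be decided in time $2^{(1-\epsilon)n+o(n)}$.

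## 4 Complexity of a fixed MDP

We now fix the MDP, the target and the probability threshold, and prove a lower bound that needs no hypothesis. The reduction passes through games similar to the countdown games of [Jurdziński *et al.*, 2008].

### 4.1 Counter games

A *counter game* has a finite set of positions. One is initial, and some are *bad*. Each position has a finite nonempty set of moves. Each move has a finite nonempty set of edges $(d,q)$, where $d$ is an integer weight and $q$ is the next position. The edges may depend on the round, and the game is *stationary* if they do not. We always include a sink $\bot$, which is not bad and whose only edge is $(0,\bot)$.

In each round the controller picks a move, and an opponent picks one of its edges. The controller loses the $n$-round game exactly when the final position is bad and the total weight is zero. A strategy is *Markovian* if it depends only on the round and the position.

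**Lemma 1.** *Let the weights of a counter game be at most $\Delta\ge1$ in absolute value. There is an MDP with rewards in $\{-1,0,1\}$ that has the following property for $T=(2\Delta+1)n+2$. Some $\pi\in\Pi^h$ (respectively $\Pi^{t,s}$) has $Pr(X_\pi\ge0)\ge1/2$ if and only if the controller has a winning strategy (respectively a Markovian one) in the $n$-round game.*

*The states and actions depend only on the positions, the moves and $\Delta$. If the game is stationary, the MDP is stationary and does not depend on $n$.*

*Proof.* A round takes $2\Delta+1$ stages. In the first, the state is a position $q$, the actions are its moves, and the reward is 0. The transition does the following.

1. It draws an edge $(d,q')$ of the chosen move uniformly, and an independent uniform string $\xi\in\{-1,1\}^{2\Delta}$.
2. If the sum of $\xi$ differs from $2d$, it replaces $q'$ by $\bot$.
3. If $q$ is bad, it sorts $\xi$ in increasing order.

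The next state stores $q'$ and $\xi$. The following $2\Delta$ stages pay the entries of $\xi$ in order, and lead to $q'$.

Let $q_n$ be the position after $n$ rounds, and let $Z$ be the reward collected by then. Under every policy, $Z$ is a sum of $2\Delta n$ independent fair signs. In particular it is even and symmetric.

The last two stages add one more sign. It is positive with probability $4^{-\Delta}$ if $q_n$ is bad, and with probability $1/2$ otherwise. It affects the goal only when $Z=0$. Thus
$$Pr(X_\pi\ge0)=\frac12-\Big(\frac12-4^{-\Delta}\Big)Pr(Z=0,\ q_n\text{ is bad}). \tag{3}$$

A history that avoids $\bot$ determines a play, of weight $Z/2$. So a winning strategy gives a policy for which the last probability in (3) vanishes.

Conversely, take a deterministic policy for which it vanishes. For each weight $d$, use the sorted string with sum $2d$. This translates partial plays into histories, and the policy into a strategy. Every play of that strategy corresponds to a history of positive probability, so the strategy wins. Both translations preserve the Markovian property. □

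### 4.2 An unconditional lower bound

**Theorem 3.** *There is a stationary MDP $\mathcal M_1$, with rewards in $\{-1,0,1\}$, such that $H(\mathcal M_1,\Pi^h)$ is EXPTIME-complete. For no $\epsilon>0$ does a deterministic multitape Turing machine decide this problem in time $O(T^{1-\epsilon})$.*

*Proof.* State augmentation with exact arithmetic takes time polynomial in $T$, so the problem is in EXPTIME.

Put $f(n)=2^{n(n-1)/2}$. By the time hierarchy theorem [Hennie and Stearns, 1966], some binary language $\mathcal L_0$ is decidable in time $O(f(n))$ but not in time $O(f(n)/n^3)$. By padding, some EXPTIME-complete binary language $\mathcal L_1$ is decidable in time $O(f(n))$. Let $\mathcal L=0\mathcal L_0\cup1\mathcal L_1$.

**A machine with a timetable.** We build a multitape machine that takes no input and treats all binary words in order of length, and then of numerical value. A word $w$ of length $n$ receives a slot of exactly $Bf(n)$ steps. During the slot, the machine decides whether $w\in\mathcal L$ and records the answer in its finite control. It then clears its work tapes and prepares the next word. This fits in the slot if the constant $B$ is large enough.

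Two additional tapes time the slots. While the words of length $n$ are treated, one tape holds two markers at distance $Bf(n)$. Its head passes from one marker to the other once per slot. The head of the second tape moves right at every step, erasing as it goes, and marks where it starts and ends. These marks are $2^nBf(n)=Bf(n+1)$ apart, so the two tapes can then exchange roles. The finite control times the slot of the empty word.

Reading $w$ as a number in $[0,2^n)$, its answer is in the finite control after exactly
$$\tau(w)=B\sum_{j<n}2^jf(j)+(w+1)Bf(n)=O(f(n+1))$$
steps. The number $\tau(w)$ is computable in polynomial time.

**A cellular automaton.** We use the standard simulation of stacks by a cellular array. Replace each tape by two stacks, keeping the scanned symbol in the control. Put the control in cell 0, and each stack on its own track in cells $1,2,\dots$.

A stack operation is a signal that travels right at unit speed. A push signal deposits the symbol it carries and takes the displaced symbol onward. A pop signal copies into each cell the symbol of its right neighbor.

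An operation issued at time $2\tau$ reaches cell $i$ at time $2\tau+i$, and has updated that cell one step later. By time $2\tau+i$, the preceding operation has updated both cells $i$ and $i+1$. So the control can correctly perform one machine step every two time units.

We obtain an automaton with a finite alphabet and a rule
$$c_{t+1}(i)=\phi\big(c_t(i-1),c_t(i),c_t(i+1)\big).$$
It has a blank letter $\#$ with $\phi(\#,\#,\#)=\#$, and initially only cell 0 is not blank. There is a set of *rejecting* letters such that $c_{2\tau(w)}(0)$ is rejecting exactly when $w\notin\mathcal L$.

**A counter game.** We evaluate this computation backward, in the manner of [Chandra *et al.*, 1981]. In a stationary game, let $P_t(q,i)$ say that the opponent can win from position $q$, with accumulated weight $i$ and $t$ rounds left. Then
$$P_0(q,i)=[q\text{ is bad and }i=0],\qquad P_{t+1}(q,i)=\bigwedge_{\text{moves of }q}\ \bigvee_{\text{edges }(d,q')}P_t(q',i+d).$$
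By passing to conjunctive normal form, we may prescribe $P_{t+1}(q,i)$ to be any formula built with $\wedge$ and $\vee$ from terms $P_t(q',i+d)$. The sink supplies the constant false.

Take one position for each letter, and two positions $\mathsf l$ and $\mathsf r$. The bad positions are $c_0(0)$, $\mathsf l$ and $\mathsf r$. Prescribe
$$P_{t+1}(\mathsf l,i)=P_t(\mathsf l,i+1),\qquad P_{t+1}(\mathsf r,i)=P_t(\mathsf r,i-1).$$
Then $P_t(\mathsf l,i)=[i=-t]$ and $P_t(\mathsf r,i)=[i=t]$.

Write $P'_t(a,i)=P_t(a,i)$ for letters $a\ne\#$, and
$$P'_t(\#,i)=P_t(\#,i)\vee\bigvee_{j=1}^{2}\big(P_t(\mathsf l,i+j)\vee P_t(\mathsf r,i-j)\big).$$
For each letter $a$, prescribe
$$P_{t+1}(a,i)=\bigvee_{\phi(a_1,a_2,a_3)=a}P'_t(a_1,i-1)\wedge P'_t(a_2,i)\wedge P'_t(a_3,i+1). \tag{4}$$

We claim that $P_t(a,i)$ holds exactly when $|i|\le t$ and $c_t(i)=a$. This is true for $t=0$. Suppose that it is true for $t$. All cells with $|i|>t$ are blank, so $P'_t(a,i)$ holds exactly when $|i|\le t+2$ and $c_t(i)=a$. Then (4) gives the claim for $t+1$.

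Add an initial position whose formula is the disjunction of the right-hand sides of (4) over the rejecting letters. The controller wins the game of $2\tau(w)$ rounds exactly when $w\in\mathcal L$.

**The MDP.** Apply Lemma 1 with $\Delta=3$ to obtain $\mathcal M_1$. Then $w\in\mathcal L$ exactly when $T=14\tau(w)+2$ is a positive instance. This proves EXPTIME-hardness. An algorithm with running time $O(T^{1-\epsilon})$ would decide $\mathcal L_0$ in time
$$O(f(n+2)^{1-\epsilon})+\mathrm{poly}(n)=O(f(n)/n^3),$$
which is impossible. □

## 5 Markovian policies

State augmentation does not solve $D(\Pi^{t,s})$, because its policy depends on the accumulated reward. We show that, under standard assumptions, this problem has no pseudo-polynomial algorithm even on a bounded state space. A Markovian policy writes down a word in advance, and the accumulated reward can compare distant letters of that word.

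### 5.1 Rules on words

A *rule* for words of length $n$ over an alphabet $\Sigma$ consists of integer functions $f_0,\dots,f_3$ on $\{0,\dots,n\}$ and a set of forbidden triples of letters. A word $w$ *obeys* the rule if $(w_{i_1},w_{i_2},w_{i_3})$ is not forbidden whenever $i_1,i_2,i_3\in\{1,\dots,n\}$ and
$$f_0(n)+f_1(i_1)+f_2(i_2)+f_3(i_3)=0. \tag{5}$$
The indices need not be distinct or ordered. A rule can ignore an index, by setting its function to zero and disregarding its letter. The rule is *$b$-bounded* if all the numbers $|f_l(0)|$ and $|f_l(j)-f_l(j-1)|$ are at most $b$.

**Lemma 2.** *For every finite list of $b$-bounded rules, there is a counter game with the following property. The controller has a Markovian winning strategy in $2n+1$ rounds if and only if some word of length $n$ obeys all the rules.*

*The positions, the moves and the bound on the weights depend only on $\Sigma$, $b$ and the number of rules. If the rules are fixed and their functions are affine, the game is stationary and does not depend on $n$.*

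*Proof.* A *record* $\rho$ is a rule together with an assignment of letters to a subset of $\{1,2,3\}$. The positions are $\mathsf{start}$, $\mathsf{write}$, $\mathsf{pause}$, $\mathsf{end}$, the records, and the pairs $(\rho,I)$, where $I$ is a set of indices that $\rho$ leaves unassigned. The bad positions are $\mathsf{end}$ and the complete records whose triple is forbidden.

Call a pair $(\rho,I)$ with $I\ne\emptyset$ a *reader*. Choose an integer $C$ and distinct codes $c(z,a)\in\{1,\dots,C-1\}$, one for each reader $z$ and letter $a$.

In round 0, the opponent goes from $\mathsf{start}$ either to $\mathsf{write}$, with weight 0, or to the empty record of a rule, with weight $C\sum_{l=0}^3f_l(0)$. For $j=1,\dots,n$, the next two rounds are as follows.

- **Round $2j-1$, at $\mathsf{write}$.** The controller names a letter $a$. The opponent goes to $\mathsf{pause}$ with weight 0, or takes an *entry edge* to any reader $z$, with weight $c(z,a')$ for any $a'\ne a$.
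- **Round $2j-1$, at a record $\rho$.** The opponent goes to any pair $(\rho,I)$. The weight is $C\sum_l(f_l(j)-f_l(j-1))$, where $l$ ranges over 0 and the indices unassigned in $\rho$.
- **Round $2j$, at a reader $z=(\rho,I)$.** The controller names a letter $a$. The opponent goes with weight 0 to the record that extends $\rho$ by assigning $a$ to $I$, or takes the *exit edge* to $\mathsf{end}$, with weight $-c(z,a)$.
- **Round $2j$, elsewhere.** The play goes from $\mathsf{pause}$ to $\mathsf{write}$, and from $(\rho,\emptyset)$ to $\rho$, with weight 0.

The position $\mathsf{end}$ always loops with weight 0.

Consider a play that starts with an empty record, takes no exit edge, and assigns each index $l$ in round $2i_l$. Its weights telescope to $C$ times the left-hand side of (5).

Suppose that a Markovian strategy wins. Let $w_j$ be its letter at $\mathsf{write}$ in round $2j-1$. If it named a letter $a'\ne w_j$ at some reader $z$ in round $2j$, the opponent could enter $z$ with weight $c(z,a')$ and exit at once. The play would finish at $\mathsf{end}$ with weight zero. Hence every reader names $w_j$ in round $2j$. A violation of a rule by $w$ would now give a play of weight zero that ends in a bad record. So $w$ obeys all the rules.

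Conversely, let $w$ obey the rules, and let the controller name $w_j$ in rounds $2j-1$ and $2j$. A play has at most one entry edge and at most one exit edge. All its other weights are multiples of $C$. There are three cases.

- The play has neither edge. If it ends in a bad position, that position is a forbidden record. The weight is then nonzero, because $w$ obeys the rule.
- The play has exactly one of the two edges. Its weight is nonzero modulo $C$.
- The play has both. Zero weight requires equal codes, so the play must enter and exit at the same reader. Records only grow, so no reader is visited twice. The exit therefore follows the entry immediately. But then the entry letter differs from $w_j$ and the exit letter equals $w_j$, so the codes differ.

Thus the strategy wins. □

### 5.2 A fixed MDP

**Theorem 4.** *There is a stationary MDP $\mathcal M_2$, with rewards in $\{-1,0,1\}$, such that $H(\mathcal M_2,\Pi^{t,s})$ is NEXPTIME-complete. In particular, this problem cannot be decided in time polynomial in $T$ unless EXPTIME equals NEXPTIME.*

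*Proof.* For membership, guess a Markovian policy and evaluate it in time polynomial in $T$.

For hardness we use the following theorem of [Gottesman and Irani, 2013]. There is a fixed finite set of tiles, with fixed sets of allowed horizontal and vertical pairs and one distinguished tile, for which this problem is NEXPTIME-complete: given $N$ in binary, can the $N\times N$ grid be tiled with the distinguished tile in its four corners?

We list a tiling row by row. A letter consists of a tile, a mark in $\{\mathsf A,\mathsf B,\mathsf C\}$, and two bits $e$ and $g$. We impose the following conditions whenever the indices involved lie in $\{1,\dots,n\}$.

1. The first mark is not $\mathsf C$, and the last is not $\mathsf A$. Adjacent marks form one of the pairs $\mathsf{AA}$, $\mathsf{AB}$, $\mathsf{BC}$, $\mathsf{CC}$. Thus exactly one index $M$ is marked $\mathsf B$, and the mark of $i$ tells how $i$ compares with $M$.
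2. We have $e_i=0$ for $i<M$, $e_M=1$, and $e_{i+M}=e_i$. Thus $e_i=1$ exactly when $M$ divides $i$.
3. We have $g_1=1$, $g_{i+1}=0$ for $i\le M$, and $g_{i+M+1}=g_i$. Thus $g_i=1$ exactly when $i\equiv1\pmod{M+1}$.
4. We have $e_ng_n=1$, and $e_ig_i=0$ whenever $i$ has a successor.
5. The tiles at $i$ and $i+1$ form an allowed horizontal pair if $e_i=0$. The tiles at $i$ and $i+M$ form an allowed vertical pair. The distinguished tile stands at $1$, $M$, $n-M+1$ and $n$.

Each condition is a finite list of fixed rules with affine functions. A rule refers to $M$ through its third index, and forbids nothing unless that index is marked $\mathsf B$. For example, the vertical condition uses the equation $i_2-i_1-i_3=0$.

The least positive multiple of $M$ that is congruent to 1 modulo $M+1$ is $M^2$. So conditions 1–4 can be met exactly when $n=M^2$. Hence a word of length $N^2$ obeys the rules exactly when it lists a valid tiling of the $N\times N$ grid, with the prescribed marks and bits.

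Lemmas 1 and 2 give a fixed MDP $\mathcal M_2$. The reduction maps $N$ to $T=(2\Delta+1)(2N^2+1)+2$, where $\Delta$ is a constant. □

### 5.3 Time-dependent MDPs

With fixed state and action sets, all Markovian policies can be enumerated in time $2^{O(T)}$. Under ETH, this is nearly optimal.

**Theorem 5.** *There are fixed state and action sets on which $D(\Pi^{t,s})$ is NP-complete for time-dependent MDPs with rewards in $\{-1,0,1\}$, $V=0$ and $\alpha=1/2$. Under ETH, it cannot be decided in time $2^{o(T/\log T)}$ times a polynomial in the input length.*

*Proof.* Membership again follows by guessing and evaluating a policy.

Let $A,B\subseteq\{1,\dots,n\}$ have the same size. One 4-bounded rule can constrain the letters at the $r$-th elements of $A$ and $B$, for all $r$ at once. Take $f_0=f_3=0$ and
$$f_1(i)=3|A\cap[1,i]|+\mathbf 1_{i\notin A},\qquad f_2(j)=-3|B\cap[1,j]|+\mathbf 1_{j\notin B}.$$
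Then $f_1(i)+f_2(j)=0$ exactly when $i\in A$, $j\in B$ and the two have the same rank. In particular, one rule can impose a condition on any chosen set of letters, or on any chosen set of adjacent pairs.

Take a 3-CNF formula with $c$ clauses. Number its literal occurrences $0,\dots,3c-1$ in clause order, and put $h=\lceil\log_2 3c\rceil$. Row 0 lists the occurrences grouped by variable. For $r=1,\dots,h$, row $r$ is obtained by stably sorting row $r-1$ on the $r$-th least significant bit of the occurrence number. Row $h$ is then in clause order. Concatenating the rows gives $n=3c(h+1)$ indices.

A letter consists of a truth value and an auxiliary bit. We impose three kinds of conditions.

1. In row 0, adjacent occurrences of the same variable have equal values. This is one rule.
2. An occurrence has the same value in consecutive rows. The occurrences whose sorting bit is 0 keep their relative order from one row to the next, and the rows are laid out in order. So one rule covers all these pairs. A second rule covers the pairs whose sorting bit is 1.
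3. In row $h$, the auxiliary bit is the disjunction of the literals read so far in the current clause, and it equals 1 at the end of each clause. These are conditions on single letters and adjacent pairs. They have boundedly many types, according to the sign of the literal and its place in the clause.

This is a bounded number of rules. Some word obeys them exactly when the formula is satisfiable. Lemmas 1 and 2 turn them, in polynomial time, into an MDP on fixed state and action sets with $T=\Theta(c\log c)$. This proves NP-hardness. Since $T/\log T=\Theta(c)$, it also proves the bound under ETH. □

## 6 Conclusion and Discussions

We showed that, under SETH, state augmentation has the optimal dependence on the horizon, the reward magnitude and the number of transitions, at inverse-polynomial accuracy. Fixing the MDP does not remove the polynomial cost of the horizon for exact decisions. Restricting to Markovian policies raises the complexity of the horizon problem from EXPTIME-complete to NEXPTIME-complete. The lower bounds for $\Pi^h$ also apply to the chance constrained MDPs of [Xu and Mannor, 2011], because their feasibility problem is $D(\Pi^{h,u})$.

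Several gaps remain. Exact arithmetic in state augmentation can produce numbers with order $T$ digits, so Corollary 1 does not determine the bit complexity of exact decisions. The unconditional bound of Theorem 3 is nearly linear, and we do not know whether a fixed stationary MDP can require quadratic time. The probability gaps in Sections 4 and 5 may be exponentially small in $T$, so those results do not preclude fast approximation. We also made no attempt to keep $\mathcal M_1$ and $\mathcal M_2$ small, and it would be interesting to know how few states suffice.

## References

[Abboud *et al.*, 2019] A. Abboud, K. Bringmann, D. Hermelin, and D. Shabtay. SETH-based lower bounds for Subset Sum and bicriteria path. In *Proceedings of SODA*, 2019.

[Balaji *et al.*, 2019] N. Balaji, S. Kiefer, P. Novotný, G. A. Pérez, and M. Shirmohammadi. On the complexity of value iteration. In *Proceedings of ICALP*, 2019.

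[Brázdil *et al.*, 2013] T. Brázdil, T. Chen, V. Forejt, P. Novotný, and A. Simaitis. Solvency Markov decision processes with interest. In *Proceedings of FSTTCS*, 2013.

[Chandra *et al.*, 1981] A. K. Chandra, D. C. Kozen, and L. J. Stockmeyer. Alternation. *Journal of the ACM*, 28(1):114–133, 1981.

[Chatterjee *et al.*, 2016] K. Chatterjee, W. Dvořák, M. Henzinger, and V. Loitzenbauer. Model and objective separation with conditional lower bounds: Disjunction is harder than conjunction. In *Proceedings of LICS*, 2016.

[Göller and Lohrey, 2013] S. Göller and M. Lohrey. Branching-time model checking of one-counter processes and timed automata. *SIAM Journal on Computing*, 42(3):884–923, 2013.

[Gottesman and Irani, 2013] D. Gottesman and S. Irani. The quantum and classical complexity of translationally invariant tiling and Hamiltonian problems. *Theory of Computing*, 9:31–116, 2013.

[Haase and Kiefer, 2015] C. Haase and S. Kiefer. The odds of staying on budget. In *Proceedings of ICALP*, 2015.

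[Hennie and Stearns, 1966] F. C. Hennie and R. E. Stearns. Two-tape simulation of multitape Turing machines. *Journal of the ACM*, 13(4):533–546, 1966.

[Impagliazzo and Paturi, 2001] R. Impagliazzo and R. Paturi. On the complexity of $k$-SAT. *Journal of Computer and System Sciences*, 62(2):367–375, 2001.

[Impagliazzo *et al.*, 2001] R. Impagliazzo, R. Paturi, and F. Zane. Which problems have strongly exponential complexity? *Journal of Computer and System Sciences*, 63(4):512–530, 2001.

[Jurdziński *et al.*, 2008] M. Jurdziński, J. Sproston, and F. Laroussinie. Model checking probabilistic timed automata with one or two clocks. *Logical Methods in Computer Science*, 4(3), 2008.

[Mannor and Tsitsiklis, 2011] S. Mannor and J. N. Tsitsiklis. Mean-variance optimization in Markov decision processes. In *Proceedings of ICML*, 2011.

[Mundhenk *et al.*, 2000] M. Mundhenk, J. Goldsmith, C. Lusena, and E. Allender. Complexity of finite-horizon Markov decision process problems. *Journal of the ACM*, 47(4):681–720, 2000.

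[Papadimitriou and Tsitsiklis, 1987] C. H. Papadimitriou and J. N. Tsitsiklis. The complexity of Markov decision processes. *Mathematics of Operations Research*, 12(3):441–450, 1987.

[Randour *et al.*, 2017] M. Randour, J.-F. Raskin, and O. Sankur. Percentile queries in multi-dimensional Markov decision processes. *Formal Methods in System Design*, 50:207–248, 2017.

[Williams, 2005] R. Williams. A new algorithm for optimal 2-constraint satisfaction and its implications. *Theoretical Computer Science*, 348:357–365, 2005.

[Xu and Mannor, 2011] H. Xu and S. Mannor. Probabilistic goal Markov decision processes. In *Proceedings of IJCAI*, 2011.
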